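# Polynomial SVM Is Almost Never Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A margin-based classifier needs only the sign of its score to be right. One may therefore hope that it finds the Bayes boundary whenever its model contains that boundary, without modeling the class probabilities. We show that for polynomial scores of fixed degree this almost never happens. Consider the Gaussian reweightings of the inputs of an arbitrary classification problem with regular class densities. Under mild conditions on the convex loss, and with a vanishing penalty, there are only two possibilities. Either the method is a correctly specified probability model and is consistent for every reweighting, or it is inconsistent for almost every reweighting. The support vector machine (SVM) always falls in the second case, in every degree and dimension. As a consequence, we determine which losses are consistent in Gaussian classes, with equal or unequal covariances.

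**Keywords:** Consistency for classification, covariate shift, Gaussian discriminant analysis, model misspecification, polynomial kernel, support vector machines.

## 1. Introduction

Let $X\in\mathbb R^d$ be an input vector with label $Y\in\{-1,1\}$. Write $p_+(x)$ and $p_-(x)$ for the two class densities multiplied by their prior probabilities, so that
$$p(x)=\mathrm{pr}(Y=1\mid X=x)=\frac{p_+(x)}{p_+(x)+p_-(x)}.$$
A score $f$ has generalization error $R(f)=\mathrm{pr}\{\mathrm{sign}\,f(X)\ne Y\}$. The smallest possible error is the Bayes risk $R_B$, attained by $f=p_+-p_-$. Estimated scores $\hat f_n$ are consistent if $R(\hat f_n)\to R_B$.

Let $V_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$. Given $k\ge1$, an independent sample $(x_i,y_i)$ and a convex loss $\ell$, we study the solutions $\hat f_n$ of
$$\min_{f\in V_k}\ \frac1n\sum_{i=1}^n\ell\{y_if(x_i)\}+\lambda_n\,w^{T}Jw. \tag{1.1}$$
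Here $w$ is the vector of nonconstant coefficients of $f$, and $J$ is positive definite. The hinge loss $\ell(s)=(1-s)_+$ and a suitable diagonal $J$ give the SVM with the usual polynomial kernel (Cortes and Vapnik, 1995). The case $k=1$ is the linear SVM.

The positive theory of such methods requires a function class that can approach the unrestricted minimum of $E\ell\{Yf(X)\}$; see Lin (2004), Zhang (2004) and Bartlett *et al.* (2006). For smaller classes, distributions on which the methods fail were constructed by Steinwart (2002) for polynomial kernels, and by Long and Servedio (2010) and Ben-David *et al.* (2012) for linear scores. Kitagawa *et al.* (2021) give sufficient conditions on a constrained class for the hinge loss to find its best rule, and an example in which linear scores fail. Under distributional assumptions there are again positive results. Koo *et al.* (2008) derive the asymptotics of the linear SVM, whose limit is Fisher's rule for equally likely Gaussian classes with a common covariance. Lee and Wang (2015) study its efficiency in the Gaussian setting. Chang *et al.* (2026) prove consistency of its slope in binary choice models under a linearity condition, and of its intercept under an additional symmetry. In the other direction, Jeon (2013) showed that the linear SVM can be inconsistent for two univariate Gaussian classes with a common variance, and conjectured that it is inconsistent whenever the priors differ.

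Behind Jeon's example is a general question. If the model contains the Bayes boundary but does not contain the unrestricted minimizer, when is the boundary found? Worst-case examples do not answer this, and neither do sufficient conditions.

In this paper we answer it up to a null set, for every $d$ and $k$. We reweight the distribution of $X$ by Gaussian factors $\exp(a^Tx-x^TBx)$, which changes neither $p(x)$ nor the Bayes rule. We prove that, if (1.1) with $\lambda_n\to0$ is consistent for a set of $(a,B)$ of positive measure, then
$$p(x)=\frac{\ell'\{-f(x)\}}{\ell'\{f(x)\}+\ell'\{-f(x)\}}\quad\text{almost everywhere, for some } f\in V_k. \tag{1.2}$$
Thus the method gets the boundary right only if it gets all the class probabilities right, apart from exceptional cases. The hinge loss cannot satisfy (1.2).

The idea of detecting misspecification by reweighting the inputs is not new; see Buja *et al.* (2019). That theory concerns invariance of the fitted parameter under arbitrary reweightings. Here only the sign of the fit is assumed invariant, and only on part of a family of reweightings whose dimension does not grow with $k$.

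Section 2 proves the general result and examines the effect of tuning. Section 3 applies it to Gaussian classes, and Section 4 contains a discussion.

## 2. Consistency of Polynomial Classifiers

We make two assumptions.

**(A1)** The functions $p_\pm$ are positive, bounded and continuous on a connected open semialgebraic set $\Omega$, such as $\mathbb R^d$, a cube or a ball, and vanish elsewhere. On $\Omega$ the difference $p_+-p_-$ takes both signs and is nonzero almost everywhere.

**(A2)** The loss $\ell\ge0$ is convex and is differentiable at $0$, with $\ell'(0)<0$. Apart from finitely many points,
$$\ell'(s)=\psi(s)+\sum_c\gamma_c1\{s>c\},$$
where $\psi$ is locally Lipschitz and only finitely many of the jumps $\gamma_c\ge0$ are nonzero. If $\Omega$ is unbounded, $\psi'$ grows at most polynomially.

Assumption (A2) covers the hinge, squared hinge, Huberized hinge, least squares, logistic and distance-weighted discrimination (DWD) losses. It covers the exponential loss when $\Omega$ is bounded.

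Let $\Theta$ be the set of polynomials $\theta(x)=a^Tx-x^TBx$ with $B$ positive definite. It is an open subset of the space $W$ of elements of $V_2$ without constant term, and we give it Lebesgue measure. Let $P_\theta$ be the distribution of $(X,Y)$ with densities proportional to $p_\pm e^{\theta}$. The population version of (1.1) without penalty is to minimize
$$Q_\theta(f)=E_\theta\,\ell\{Yf(X)\}\ \propto\ \int\{p_+\ell(f)+p_-\ell(-f)\}e^\theta dx$$
over $V_k$.

We call the method *well specified* if there is an $f\in V_k$ such that $f(x)$ minimizes $s\mapsto p_+(x)\ell(s)+p_-(x)\ell(-s)$ for almost every $x\in\Omega$. This property does not depend on $\theta$. Since $\ell'(0)<0$, such an $f$ has the sign of $p_+-p_-$ almost everywhere. It is therefore nonconstant, and differentiation in $s$ gives (1.2).

**Proposition 1.** *Minimizers of $Q_\theta$ exist and are bounded locally uniformly in $\theta$. Under $P_\theta$, the following holds with probability one, simultaneously for all choices of $\lambda_n\ge0$. Solutions $\hat f_n$ exist for large $n$ and are bounded. If $(\hat f_n,\lambda_n)\to(f,\lambda)$ along a subsequence, then $f$ minimizes $Q_\theta+\lambda w^TJw$. For $\lambda=\infty$ this means that $f$ is a constant minimizing $Q_\theta$ among constants.*

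**Proof:** We have $\ell(s)\ge|\ell'(0)|(-s)_+$. Hence $Q_\theta(f)$ dominates a multiple of the norm $\int\min(p_+,p_-)|f|e^\theta dx$, while $Q_\theta(0)=\ell(0)$. This gives the first claim.

The empirical risks are convex and converge almost surely on a countable dense set. They therefore converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Eventually they exceed $\ell(0)$ on a fixed large sphere, and by convexity also outside it, so all solutions lie inside. Passing to the limit in the inequality that defines $\hat f_n$ gives the last claim. □

For a nonconstant $f\in V_k$, define almost everywhere the residual
$$G_f=p_+\ell'(f)-p_-\ell'(-f)=\Psi(x,f)+\sum_{c\in K}\kappa_c(x)1\{f>c\}. \tag{2.1}$$
Here $K=\{c:\gamma_c+\gamma_{-c}>0\}$ is finite, $\kappa_c=\gamma_cp_++\gamma_{-c}p_-$ is positive on $\Omega$, and
$$\Psi(x,s)=p_+\psi(s)-p_-\psi(-s)-p_-\sum_c\gamma_c$$
is nondecreasing in $s$. By convexity, $f$ minimizes $Q_\theta$ if and only if
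$$\int G_f\,h\,e^\theta dx=0\quad\text{for all }h\in V_k. \tag{2.2}$$
For any two nonconstant polynomials,
$$(G_{\tilde f}-G_f)(\tilde f-f)\ge0. \tag{2.3}$$
If $G_f=0$ almost everywhere, the method is well specified. We write $\|G\|_\delta=\int|G|e^{-\delta|x|^2}dx$ for $\delta>0$.

We intend to differentiate (2.2) in $\theta$. For the hinge loss the Hessian of $Q_\theta$ can be singular or infinite, so the implicit function theorem is not available. Lemmas 1 and 2 replace it. They use the following standard facts; see Bochnak *et al.* (1998) for (G1) and (G2).

**(G1)** An irreducible polynomial $b$ that changes sign on $\Omega$ has a zero set of dimension $d-1$ there. Coprime polynomials have a common zero set of dimension at most $d-2$. Consequently, given finitely many polynomials not divisible by $b$, the set $\{b=0\}\cap\Omega$ contains a piece of smooth hypersurface on which neither they nor $\nabla b$ vanish. Any polynomial vanishing on such a piece is divisible by $b$. For $d=1$ a piece is a point.

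**(G2)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic surjection has a semialgebraic section.

**(G3)** The structure $\mathbb R_{\mathrm{an},\exp}$ contains the semialgebraic sets and is o-minimal (van den Dries and Miller, 1994, 1996). Its sets and maps are called *definable*. A definable set splits into finitely many $C^1$ cells on which finitely many given definable maps are $C^1$. A coordinate projection maps each cell diffeomorphically onto an open set. Definable functions of one variable have one-sided limits. The sets in a definable family have boundedly many connected components.

**(G4)** In a semialgebraic family of subsets of a ball, the volume is a definable function of the parameter (Comte *et al.*, 2000).

**Lemma 1.** *Let $t\mapsto f_t$ be a semialgebraic map from a semialgebraic set $T$ to the nonconstant elements of $V_k$. Then $T$ has a finite partition into connected $C^1$ manifolds, called strata, with the following properties. On each stratum, $f_t$ and any finitely many prescribed semialgebraic maps are $C^1$. On each stratum, the maps $t\mapsto1\{f_t>c\}$, $c\in K$, and $t\mapsto G_{f_t}$ are locally Lipschitz for every norm $\|\cdot\|_\delta$.*

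**Proof:** Let $\omega(dx)=(1+|x|^2)^{-(d+2)/2}dx$ and
$$\rho(t,t')=\sum_{c\in K}\omega\big(\{f_t>c\}\,\triangle\,\{f_{t'}>c\}\big).$$
The map $x\mapsto x/\sqrt{1+|x|^2}$ carries $\omega$ to Lebesgue measure on the unit ball, so $\rho$ is definable by (G4). By (2.1) and (A2), it suffices to obtain $\rho(t,t')\le C|t-t'|$ locally on each stratum.

We do this for definable subsets of $T$, by induction on dimension. By (G3) we may work on one cell, identified with an open set, on which the given maps are $C^1$. There $\rho$ is continuous, because the level sets of $f_t$ are null. For each coordinate vector $e$, the limit
$$D_e(t)=\lim_{s\downarrow0}\rho(t,t+se)/s\in[0,\infty]$$
exists and is definable.

Along a segment parallel to $e$, the indicator $1\{f_t(x)>c\}$ changes value a number of times that is bounded uniformly in $x$. By Fubini's theorem, the integral of $\rho(t,t+se)$ over a compact such segment is $O(s)$. Fatou's lemma shows that $D_e<\infty$ almost everywhere. By (G3), all the $D_e$ are then finite and continuous off a closed definable set of lower dimension.

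By the triangle inequality, the upper right derivative of $s\mapsto\rho(t,t+se)$ is at most $D_e(t+se)$. Moving along one coordinate at a time gives the local bound off the lower-dimensional set. The induction hypothesis applies to that set. □

Fix a nonconstant polynomial $z$, and let $Z$ be the set of nonzero multiples of $z$ in $V_k$. Different elements of $Z$ can have the same residual. We remove this redundancy by representing $Z$ with countably many families $(f_t)_{t\in T}$.

*Type I.* Call $f\in Z$ *curved* if $\psi(f)$ or $\psi(-f)$ is nonconstant on $\Omega$. This is an open condition. For these polynomials we take $T=Z$ and $f_t=t$, and use only the curved $t$.

*Type II.* If $f\in Z$ is not curved, then $f(\Omega)$ lies in a maximal nondegenerate interval $I$ on which both $\psi(s)$ and $\psi(-s)$ are constant. There are countably many such intervals; for the hinge loss, $I=\mathbb R$. Fix $I$, and consider $f\in Z$ with $f(\Omega)\subset I$.

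For $c\in K$, let $b_{cj}$ be the distinct irreducible factors of $f-c$ that change sign on $\Omega$ and have odd multiplicity $m_{cj}$. After scaling these factors we can write
$$f-c=N_cM_cU_c,\qquad N_c=\prod_jb_{cj},\qquad M_c=\prod_jb_{cj}^{\,m_{cj}-1}, \tag{2.4}$$
where $U_c\ge0$ on $\Omega$, no $b_{cj}$ divides $U_c$, and the coefficient vector of $N_c$ has Euclidean norm one. If there are no such factors, take $M_c=1$ and $N_c=\pm1$.

Each $M_c$ is a square, so $1\{f>c\}=1\{N_c>0\}$ almost everywhere on $\Omega$. Thus $G_f$ depends only on $t=(N_c)_{c\in K}$. Let $T$ be the set of all such $t$. By (G2), $T$ is semialgebraic, and we can choose a representative $f_t$ and its factorizations (2.4) semialgebraically in $t$. We split $T$ according to the numbers, degrees and multiplicities of the factors. We then apply Lemma 1, requiring all the factors to be $C^1$.

Every $f\in Z$ has the same residual as some $f_t$ in one of these families. By (2.2), this $f_t$ minimizes $Q_\theta$ whenever $f$ does. Write $G_t=G_{f_t}$.

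**Lemma 2.** *Let $t_n$ and $t$ lie in one stratum of a family of either type, with $t$ curved in Type I. Suppose that $\varepsilon_n\downarrow0$ and $(t_n-t)/\varepsilon_n\to\dot t$, and let $\dot f=\lim(f_{t_n}-f_t)/\varepsilon_n$. If, for some $\theta\in\Theta$,*
$$\varepsilon_n^{-1}\int(G_{t_n}-G_t)\,h\,e^\theta dx\to0\quad\text{for }h=\dot f\text{ and for all }h\in V_{k-1}, \tag{2.5}$$
*then $\dot t=0$.*

**Proof:** Write $f=f_t$ and $f_n=f_{t_n}$. By Lemma 1, the difference quotients of the residuals and of the indicators are bounded in every $\|\cdot\|_\delta$.

*Type I.* This bound and (2.5) give
$$\varepsilon_n^{-2}\int(G_{t_n}-G_t)(f_n-f)e^\theta dx\to0.$$
Each term of (2.1) contributes a nonnegative amount to the integrand. The preimage of a null set under a nonconstant polynomial is null, so $\psi$ is differentiable at $\pm f(x)$ for almost every $x$. Fatou's lemma applied to the term $\Psi$ gives
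$$\int\{p_+\psi'(f)+p_-\psi'(-f)\}\dot f^{\,2}e^\theta dx=0.$$
If $\dot f=\dot t\ne0$, the locally Lipschitz functions $\psi(\pm f)$ have zero gradient almost everywhere on $\Omega$. They are then constant there, which is impossible because $f$ is curved.

*Type II.* Dots denote derivatives in the direction $\dot t$, and we write $t_n=(N_{c,n})_{c\in K}$. Along a subsequence, the measures
$$\varepsilon_n^{-1}\kappa_c\big(1\{N_{c,n}>0\}-1\{N_c>0\}\big)e^\theta dx$$
converge to signed measures $\sigma_c$, against all continuous functions of polynomial growth. The measure $\sigma_c$ is supported on $\bar\Omega\cap\{N_c=0\}$. A nonzero difference of indicators has the sign of $N_{c,n}-N_c$, so
$$\dot N_c\,\sigma_c\ge0. \tag{2.6}$$
Near a zero of $N_c$ in $\Omega$ at which $\nabla N_c\ne0$, the measure $\sigma_c$ has density $\kappa_ce^\theta\dot N_c/|\nabla N_c|$ with respect to surface measure on $\{N_c=0\}$.

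Differentiating (2.4) gives
$$\dot f=M_c\Big(\dot U_cN_c+U_c\sum_jm_{cj}\,\dot b_{cj}\,N_c/b_{cj}\Big). \tag{2.7}$$
The $M_c$ are pairwise coprime, because the polynomials $f-c$ are. Hence $h=\dot f/\prod_cM_c$ is a polynomial. Either $h=\dot f$ or $h\in V_{k-1}$, and in both cases (2.5) gives $\sum_c\int h\,d\sigma_c=0$.

Consider a point of $\bar\Omega$ where $N_c=0$. There $f=c$, so $M_{c'}>0$ for all $c'\ne c$. If two of the $b_{cj}$ vanish at the point, then $h=\dot N_c=0$. If only $b_{cj}$ vanishes, then (2.7) gives
$$h=\frac{m_{cj}U_c}{\prod_{c'\ne c}M_{c'}}\,\dot N_c.$$
So $h\sigma_c\ge0$ by (2.6), and therefore $h\sigma_c=0$ for every $c$.

For each $j$, (G1) supplies a piece of $\{b_{cj}=0\}\cap\Omega$ on which $U_c>0$ and $\nabla N_c\ne0$. On this piece the density of $h\sigma_c$ is a positive function times $\dot N_c^2$. Thus $\dot N_c$ vanishes on the piece and is divisible by $b_{cj}$. It follows that $N_c$ divides $\dot N_c$.

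The degree of $N_c$ is constant on the stratum, so $\dot N_c$ is a scalar multiple of $N_c$. The norm of $N_c$ is also constant, so $\dot N_c=0$. This holds for all $c$, which means that $\dot t=0$. □

The next proposition is the main step. It says that the fitted boundary of a misspecified method almost never contains a given hypersurface.

**Proposition 2.** *Let $z$ be a nonconstant polynomial. For almost every $\theta\in\Theta$, each nonzero minimizer $f$ of $Q_\theta$ that is divisible by $z$ satisfies $G_f=0$ almost everywhere.*

**Proof:** Suppose not. There are countably many families and strata. So for some stratum $S$, the set
$$\Gamma=\{(\theta,t)\in\Theta\times S:\ f_t\text{ minimizes }Q_\theta,\ G_t\ne0\},$$
with $t$ required to be curved in Type I, has a projection on $\Theta$ that is not null. The set $\Gamma$ is locally closed in $\Theta\times S$, and hence $\sigma$-compact. Some compact $\Gamma_0\subset\Gamma$ therefore has a projection of positive measure. For two points of $\Gamma$, (2.2) gives
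$$\int(G_{t'}-G_t)\,h\,e^\theta dx=-\int G_{t'}\,h\,(e^{\theta'}-e^\theta)dx,\qquad h\in V_k. \tag{2.8}$$

*Step 1: a Lipschitz selection.* Let $\Gamma_j$ be the set of $(\theta,t)\in\Gamma_0$ such that $|t'-t|\le j|\theta'-\theta|$ for all $(\theta',t')\in\Gamma_0$ at distance less than $1/j$ from $(\theta,t)$. These sets are closed.

They also cover $\Gamma_0$. Otherwise there are points $(\theta_n,t_n)\to(\theta,t)$ in $\Gamma_0$ with $\varepsilon_n=|t_n-t|>n|\theta_n-\theta|$. Along a subsequence, $(t_n-t)/\varepsilon_n$ tends to a unit vector, while (2.8) implies (2.5). This contradicts Lemma 2.

Cover each $\Gamma_j$ by finitely many compact subsets of diameter less than $1/j$. One of these is the graph of a Lipschitz map $\theta\mapsto t(\theta)$ on a compact set $E$ of positive measure. Write $f_\theta$ and $G_\theta$ for the corresponding polynomial and residual. By Lemma 1, both are Lipschitz on $E$, the latter in every $\|\cdot\|_\delta$.

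*Step 2: derivatives and their symmetry.* Take $\delta>0$ below the minimum over $E$ of the eigenvalues of $B$. Consider $t(\theta)$ and the functions
$$\theta\mapsto\int_{\{\pm z>0\}}G_\theta\,\xi\,e^{-\delta|x|^2}dx,$$
where $\xi$ runs through a countable dense subset of $C_0(\mathbb R^d)$. Extend them to Lipschitz functions on $W$. By the theorems of Rademacher and Lebesgue, almost every $\theta\in E$ is a density point of $E$ at which all of them are differentiable. Fix such a $\theta$.

For any $q\in W$ there are $\theta_n\in E$ and $\varepsilon_n\downarrow0$ with $(\theta_n-\theta)/\varepsilon_n\to q$. Then
$$\frac{f_{\theta_n}-f_\theta}{\varepsilon_n}\to z\,u_q,\qquad 1\{\pm z>0\}\,\frac{G_{\theta_n}-G_\theta}{\varepsilon_n}\,e^\theta dx\to\nu_q^\pm.$$
The polynomial $u_q\in V_{k-\deg z}$ and the signed measures $\nu_q^\pm$ are linear in $q$. Because the quotients are bounded in $\|\cdot\|_\delta$, the measures converge against all continuous functions of polynomial growth.

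Dividing (2.3) by $|z|$ and passing to the limit gives $\pm u_q\nu_q^\pm\ge0$ for every $q$. Take densities of the $\nu_q^+$ with respect to a common dominating measure, chosen linear in $q$. At almost every $x$, the value $u_q(x)$ and the density at $x$ are two linear forms in $q$. Their product is nonnegative for all rational $q$, and hence for all $q$. Two such forms are linearly dependent. The same argument applies to $\nu_q^-$. For $\nu_q=\nu_q^++\nu_q^-$ we obtain
$$u_q\,\nu_{q'}=u_{q'}\,\nu_q\qquad\text{for all }q,q'\in W. \tag{2.9}$$

*Step 3: the linear terms of $\theta$ do not move the solution.* Write $\nu_q[h]=\int h\,d\nu_q$. By (2.8),
$$\nu_q[h]=-\int G_\theta\,q\,h\,e^\theta dx,\qquad h\in V_k.$$
Let $x_1,\dots,x_d$ now denote the coordinates of $x$. Use the subscript $i$ for $q=x_i$ and the subscript $ij$ for $q=x_ix_j$. The last formula and (2.2) give
$$\nu_i[h]=0,\qquad\nu_i[x_jh]=\nu_{ij}[h],\qquad h\in V_{k-1}. \tag{2.10}$$

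Write $z=z(0)+\sum_jx_jz_j$ with $\deg z_j<\deg z$. The polynomials $u_i$, $z_ju_i$ and $z_ju_{ij}$ all belong to $V_{k-1}$. Using (2.10), then (2.9), and then (2.10) again,
$$\nu_i[zu_i]=z(0)\nu_i[u_i]+\sum_j\nu_i[x_jz_ju_i]=\sum_j\nu_{ij}[z_ju_i]=\sum_j\nu_i[z_ju_{ij}]=0. \tag{2.11}$$
In the direction $q=x_i$ we have $\dot f=zu_i$. So (2.10) and (2.11) give (2.5), and Lemma 2 yields $t(\theta_n)-t(\theta)=o(\varepsilon_n)$. By Lemma 1,
$$\|G_{\theta_n}-G_\theta\|_\delta=o(\varepsilon_n)\qquad\text{when }q=x_i. \tag{2.12}$$

*Step 4: all moments vanish.* For a monomial $x^\alpha$, let $\mu_\alpha(\theta)=\int G_\theta\,x^\alpha e^\theta dx$. This function is Lipschitz on $E$, and we extend it to a Lipschitz function on $W$. By (2.12), at almost every point of $E$ its derivative in the direction $x_i$ is $\mu_{\alpha+e_i}(\theta)$, where $e_i$ is the $i$th unit vector.

A Lipschitz function has zero derivative almost everywhere on its zero set, and $\mu_0=0$ on $E$ by (2.2). By induction, all the $\mu_\alpha$ vanish at almost every $\theta\in E$. For such a $\theta$, the Fourier transform of $G_\theta e^\theta$ is entire and has zero Taylor series at the origin. Hence $G_\theta=0$ almost everywhere, contrary to the definition of $\Gamma$. □

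**Remark 1.** For $d=1$, $z=x$ and a smooth loss with $\ell''>0$, the argument in (2.11) reduces to the classical fact that consecutive orthogonal polynomials have no common zero (Szegő, 1975). The weight is the second derivative of the conditional risk.

We can now state the main result. The errors $R$ and $R_B$ are computed under $P_\theta$, and $\lambda_n$ may depend on the data.

**Theorem 1.** *Assume (A1) and (A2), and let $k\ge1$.*

*(a) If the method is well specified, then for every $\theta\in\Theta$ and $\lambda_n\to0$, we have $R(\hat f_n)\to R_B$ almost surely.*

*(b) Otherwise there is a closed null subset $E_k$ of $\Theta$ with the following property. For $\theta\notin E_k$, no minimizer of $Q_\theta$ attains the Bayes risk, and for every $J$ and $\lambda_n\to0$,*
$$\liminf_{n\to\infty}R(\hat f_n)>R_B\quad\text{almost surely.}$$

**Proof:** Let $\mathcal C=\{f\in V_k:(p_+-p_-)f\ge0\text{ on }\Omega\}$. By (A1), the elements of $V_k$ that attain $R_B$ are the nonzero elements of $\mathcal C$. The error $R$ is continuous at every nonzero polynomial.

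(a) Every minimizer of $Q_\theta$ minimizes the conditional risk almost everywhere, so it belongs to $\mathcal C\setminus\{0\}$. The claim follows from Proposition 1.

(b) Let $E_k$ consist of the $\theta$ for which $P_\theta(Y=1)=1/2$ or some minimizer lies in $\mathcal C$. This set is closed, by Proposition 1 and the continuity of $Q_\theta(f)$ in $(\theta,f)$.

The function $\theta\mapsto\int(p_+-p_-)e^\theta dx$ is analytic, and by uniqueness of Laplace transforms it is not identically zero. So $P_\theta(Y=1)=1/2$ only on a null set. Off that set the zero polynomial is not a minimizer, since the derivative of $Q_\theta$ at $0$ along the constants is $\ell'(0)E_\theta Y\ne0$.

Suppose that $\mathcal C$ contains some $f_0\ne0$. Since $f_0$ changes sign on $\Omega$, it has an irreducible factor $z$ of odd multiplicity that changes sign there. By (G1), $f_0$ changes sign across a piece of $\{z=0\}$. Every $f\in\mathcal C$ satisfies $ff_0\ge0$ on $\Omega$, so it vanishes on that piece and is divisible by $z$.

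The method is not well specified, so no residual vanishes identically. Proposition 2 now shows that $E_k$ is null. The last claim follows from Proposition 1 and the continuity of $R$. □

**Corollary 1.** *Assume (A1). For almost every $\theta$, the polynomial SVM with $\lambda_n\to0$ is inconsistent in every degree $k$. The same holds for DWD, and for any loss satisfying (A2) that is affine near zero.*

**Proof:** A polynomial witnessing well specification changes sign on $\Omega$, so it is close to zero on a nonempty open subset. There (1.2) gives $p=1/2$, contrary to (A1). Hence Theorem 1(b) applies for every $k$, and $\bigcup_kE_k$ is null. □

Jeon (2013) also allowed the best possible tuning parameter. With two or more inputs this freedom typically does not help. The next result holds for almost every matrix $J$, that is, for almost every kernel with the given polynomial features.

**Theorem 2.** *In the setting of Theorem 1(b), let $\theta\notin E_k$. Suppose that $d\ge3$, or that $d=2$ and $k\ge2$. Let $\hat f_{n,\lambda}$ solve (1.1) with $\lambda_n=\lambda$. Then, for almost every positive definite $J$,*
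$$\liminf_{n\to\infty}\ \inf_{\lambda\ge0}R(\hat f_{n,\lambda})>R_B\quad\text{almost surely.}$$

**Proof:** By Proposition 1, it suffices to show that no $f\in\mathcal C$ minimizes $Q_\theta+\lambda w^TJw$ for any $\lambda\in[0,\infty]$. The case $\lambda=0$ is excluded because $\theta\notin E_k$. The only constant in $\mathcal C$ is zero, which is never a minimizer because $E_\theta Y\ne0$. This also excludes $\lambda=\infty$.

In the remaining cases $f\in Z$, with $z$ as in the preceding proof, and
$$Jw=-\nabla_wQ_\theta(f)/(2\lambda),\qquad w\ne0. \tag{2.13}$$
By Lemma 1, the right side is locally Lipschitz in $(f,\lambda)$ when $f$ ranges over a stratum of $Z$. Let $D=\dim V_k-1$. Where $w_l\ne0$, (2.13) determines the $l$th row and column of $J$ as a locally Lipschitz function of $f$, $\lambda$ and the other $D(D-1)/2$ free entries.

The condition on $d$ and $k$ says that $\dim V_k-\dim V_{k-1}\ge3$, so $\dim Z\le\dim V_{k-1}\le D-2$. The matrices satisfying (2.13) for some $(f,\lambda)$ thus form a set of Hausdorff dimension at most $D-1+D(D-1)/2$. This is less than $D(D+1)/2$, so the set is null. □

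## 3. Consistency in Gaussian Classes

Now let $X\mid\{Y=\pm1\}\sim N(\mu_\pm,\Sigma_\pm)$, with positive priors. We consider two models: the one with $\Sigma_+=\Sigma_-$, for which we set $r=1$, and the one with unrestricted covariances, for which we set $r=2$. The log-odds $\Lambda=\log(p_+/p_-)$ belongs to $V_r$, so $V_k$ contains the Bayes rule as soon as $k\ge r$.

We consider only problems in which $\Lambda$ changes sign, since otherwise the Bayes rule ignores $X$. "Almost every" refers to Lebesgue measure on the prior, means and covariances of the model in question.

For $u\in\mathbb R$, let $H(u)$ be the set of minimizers of $s\mapsto e^u\ell(s)+\ell(-s)$. We say that $\ell$ has a *polynomial link* $\varphi$ if $\varphi$ is a polynomial with $\varphi(u)\in H(u)$ for all $u$. The correspondence between margin losses and links is well known, as is the sufficiency of a correct link; see Reid and Williamson (2010) and Buzas (2023). The new part of the following theorem is (b).

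**Theorem 3.** *Let $\ell$ satisfy (A2) with $\Omega=\mathbb R^d$, let $d,k\ge1$, and let $\lambda_n\to0$.*

*(a) If $\ell$ has a polynomial link of degree at most $k/r$, then (1.1) is consistent for every problem in the model.*

*(b) Otherwise (1.1) is inconsistent for almost every problem in the model.*

**Proof:** Let $\theta$ be $\log p_-$ without its constant term. The pair $(\Lambda,\theta)$ is a smooth reparametrization of the model by an open subset of $V_r\times\Theta$. For fixed $\Lambda$, the admissible $\theta$ are covered by countably many sets $\theta_0+\Theta$ with $\theta_0$ admissible. Each such set is the family of reweightings of the problem $(\Lambda,\theta_0)$, which satisfies (A1).

(a) The polynomial $\varphi(\Lambda)$ belongs to $V_k$, so Theorem 1(a) applies.

(b) The set of $(\Lambda,\theta)$ for which some population minimizer satisfies $f\Lambda\ge0$ is closed, by the bound in the proof of Proposition 1. Outside this set the method is inconsistent. By Theorem 1(b) and Fubini's theorem, it suffices to show that the method is misspecified for almost every $\Lambda$.

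The graph of $H$ is closed, and $H(-u)=-H(u)$. If $H(u)$ is a nondegenerate interval, then $e^u\ell'(s)=\ell'(-s)$ for almost every $s$ in it. This equation determines $u$ from $s$, because one of $\ell'(\pm s)$ is negative. Such intervals therefore have disjoint interiors, and $H(u)$ is a single point for all but countably many $u$.

Suppose the method is well specified at $\Lambda$. Then some $f\in V_k$ satisfies $f(x)\in H\{\Lambda(x)\}$ almost everywhere, and hence everywhere. If $r=1$, restrict $f$ to a line on which $\Lambda$ is a coordinate. This gives a polynomial link of degree at most $k$, a contradiction.

If $r=2$, discard a null set of $\Lambda$ so that $\Lambda(x_0+v)=\Lambda_0+v^TAv$ for some $x_0$, with $\Lambda_0\ne0$. Since $\Lambda$ changes sign, we can choose $v$ so that $\beta=v^TAv$ has the sign opposite to $\Lambda_0$. The polynomial $s\mapsto f(x_0+sv)$ takes equal values at $\pm s$ for all but countably many $s$. It therefore equals $\varphi(\Lambda_0+\beta s^2)$ for a polynomial $\varphi$ of degree at most $k/2$.

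We have $\varphi(u)\in H(u)$ on a half-line containing a neighborhood of zero. So $\varphi$ is odd near zero, and hence everywhere. By reflection, $\varphi(u)\in H(u)$ for all $u$, again a contradiction. □

**Remark 2.** If $\ell$ attains its minimum, then $H$ is bounded. If $\ell$ is affine near zero, then $H$ jumps at zero. In neither case is there a polynomial link. So the hinge, squared hinge, Huberized hinge, least squares and DWD losses are inconsistent in every degree for almost every Gaussian problem. The logistic loss has $\varphi(u)=u$ and is consistent whenever $k\ge r$.

Higher thresholds also occur. For odd $m$, let $\varphi(u)=u+u^m$ and
$$\ell(s)=\int_s^\infty\frac{dv}{1+\exp\{\varphi^{-1}(v)\}}.$$
This loss satisfies (A2) and has link $\varphi$. It is consistent for every problem when $k\ge rm$, and for almost none when $k<rm$.

## 4. Discussion

The hinge loss is often recommended because its unrestricted minimizer is the Bayes rule itself, so that no probability model is needed. With polynomial scores of fixed degree, the same property makes the method misspecified. Theorem 1 shows that misspecification almost always moves the boundary. This holds under reweighting of any distribution satisfying (A1), so the failure found by Jeon (2013) does not depend on linearity, normality or a degenerate solution.

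The null sets cannot be removed, because the linear SVM is consistent for equally likely Gaussian classes with a common covariance. That standard example belongs to the exceptional set.

Three questions are left open. We give no lower bound on the limiting excess error as a function of $k$, and our results do not concern degrees that grow with $n$. Theorem 2 treats arbitrary tuning for almost every penalty matrix, so it does not decide the case of one prescribed kernel with a penalty that does not vanish. Finally, (2.9) uses the fact that the score is scalar, and vector-valued polynomial scores for more than two classes would need a further argument.
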